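# Worst-case complexity analysis of the Controlled Loosening-up (CLuP) algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic's complexity analysis predicts that CLuP needs a small, dimension-free number of iterations on i.i.d. Gaussian MIMO channels. We show that this cannot be extended to a guarantee for all well-conditioned channels. For every $\varepsilon>0$, every SNR and all large $n$, we construct an $n\times n$ channel within $\varepsilon$ of the identity, with adversarial noise of at most the prescribed power, on which CLuP's hard decision runs through $2^{\Omega(n)}$ different words. This holds from every binary start, and for every fixed radius between $1+\varepsilon$ times the polytope residual and $1-\varepsilon$ times the ML residual. On the same channels it is PSPACE-hard to tell whether CLuP ends at the ML solution or errs in a constant fraction of the bits, although the ML solution is known in advance.

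At high SNR and antenna ratio above $1/2$, a small perturbation of a typical Gaussian instance produces $2^{n^{1/4}}$ different words, for a radius near the ML residual and a start at the transmitted word. What survives on every instance is a dimension-free bound on the number of long steps, which we show is tight up to a constant.

**Index Terms: Controlled Loosening-up (CLuP); ML detection; MIMO systems; Iteration complexity; PSPACE-hardness.**

## 1 Introduction

Consider the binary MIMO system

$$
y=Ax_{sol}+w,\qquad A\in\mathbb R^{m\times n},\quad x_{sol}\in\{-1,1\}^n .
$$

After rescaling, the Gaussian model of [1] has $m/n\to\alpha$, channel entries $\mathcal N(0,1/m)$ and noise entries $\mathcal N(0,\sigma^2n/m)$, all independent. Thus $\|w\|^2\approx\sigma^2n$, and the SNR is $1/\sigma^2$. The residuals of ML detection and of its polytope relaxation are

$$
r_{ML}=\min_{x\in\{-1,1\}^n}\|y-Ax\|,\qquad r_{plt}=\min_{x\in[-1,1]^n}\|y-Ax\| .
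$$

Given a radius $r$ and a start $x^{(0)}\in\{-1,1\}^n$, CLuP [2] computes

$$
x^{(k+1)}\in\arg\max\left\{(x^{(k)})^Tx:\ \|y-Ax\|\le r,\ x\in[-1,1]^n\right\}. \tag{1}
$$

We omit the normalization of $x^{(k)}$, which does not affect the maximizer. The *decision* at iteration $k$ is $\operatorname{sign}(x^{(k)})$.

In [1], Stojnic studies radii such as $1.3r_{plt}$ and $1.5r_{plt}$. He finds that about ten iterations suffice, and that the count does not grow with $n$. We ask how far this conclusion can be carried beyond the Gaussian model. Good conditioning, high SNR, a well-chosen radius and a good start are the natural candidates for a deterministic guarantee. They do not suffice, even together.

> **CLuP's worst-case behavior**
>
> 1. On some nearly orthogonal channels with small adversarial noise, CLuP makes $2^{\Omega(n)}$ different decisions, and predicting the last one is PSPACE-hard. This holds for every binary start and every fixed $r\in[(1+\varepsilon)r_{plt},(1-\varepsilon)r_{ML}]$ (Theorem 1).
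> 2. For $\alpha>1/2$ and high SNR, a typical Gaussian instance is close to one on which CLuP makes $2^{n^{1/4}}$ different decisions. Here $r$ is near $r_{ML}$, and the start is correct outside the perturbed columns (Theorem 2).
> 3. On every instance, at most $\eta^{-2}$ steps after the first have length at least $\eta\sqrt n$. Noiseless examples attain this order (Theorem 3).

We count different decisions because a large iteration count alone can come from slow drift along a short path, which extrapolation might remove. The hardness result shows that no polynomial-time shortcut reproduces CLuP's final decision unless P = PSPACE.

We know of no earlier worst-case lower bound for CLuP. Variants with other starts and with changing radii appear in [3]. On Gaussian data, a rigorous state evolution for sequences of smooth, strongly convex programs is given in [4], and polynomial-time detection at the ML recovery threshold in [5]. Worst-case ML detection is NP-hard [6], but this does not explain our instances, whose ML solution is known.

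Iteration (1) is a case of the generalized power method [7], and our examples play for it the role of the Klee–Minty cubes [8]. The closest results are PSPACE-hardness for discrete local search [9], simulation of computations by symmetric Hopfield networks [10, 11], and CLS-completeness of finding KKT points of quadratic programs [12]. We borrow two ideas. Paying for a computation with the energy of a binary counter comes from [10, 11]. Encoding a computation in the connectivity of a set of configurations comes from reconfiguration problems [13].

The difficulty specific to CLuP is that all coordinates move at once, coupled by a multiplier that changes at every iteration. We do not track that multiplier. We confine the iterates to a long valley and show that they can stop only at its end.

Section 2 builds the valley, and Section 3 shows that CLuP follows it. Sections 4 and 5 treat nearly orthogonal and perturbed Gaussian channels. Section 6 discusses what remains true in general.

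## 2 CLuP – a quadratic function with a long valley

***1. First step – Forming a program with an increasing potential***

A *program* has binary cells and control nodes. Each non-halting node $u$ reads one specified cell. An instruction $(u,a)\to(u',a')$ says that, on reading $a$, the program writes $a'$ in that cell and goes to $u'$.

Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Such a language is obtained by padding. For large $L$, our program has $O(L)$ tape cells and $L^2$ counter cells, all initially zero. It has four stages.

1. *Loading.* A chain of nodes visits the tape cells. Each node has, for either value read, one instruction writing 0 and one writing 1. An input of length at most $L$ is supplied by *blocking* the instructions that disagree with the binary code of its initial tape.
2. *Counting.* A node $u_0$ rewrites a tape cell unchanged and calls an increment with return node $u_0$. An increment with return node $u$ starts at node $(u,0)$. Node $(u,j)$ reads counter cell $j$. On 0 it writes 1 and returns to $u$. On 1 it writes 0 and passes to $(u,j+1)$. Overflow starts the next stage.
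3. *Simulation.* A set of $O(L)$ nodes stores the machine's state and head position. Each instruction between these nodes is routed through an increment of the lowest $O(L)$ counter cells. We use enough cells that the actual run never overflows, and we send overflow to rejection.
4. *Verdict.* On acceptance, a chain writes 1 in every cell and halts at node $\mathsf{acc}$. On rejection, another chain writes 0 in every cell and halts.

There are $O(L^2)$ nodes. After blocking, the program is deterministic, and its run displays all $2^{L^2}$ counter values.

Give tape cells weight $\omega=0$, and give counter cell $j$ weight $\omega_j=3^{j+1}$. There are integers $\varphi(u)$ of size $2^{O(L^2)}$ such that every instruction, acting on a cell of weight $\omega$, satisfies

$$
\varphi(u')+\omega a'\ \ge\ \varphi(u)+\omega a+1. \tag{2}
$$

Within stages 2 and 3, take $\varphi(u)=0$ at return nodes and $\varphi(u,j)=\omega_j-1$. Along the chains, increase $\varphi$ by $3^{L^2+1}$ at each node. Then add a large enough offset to each successive stage. We also take $\varphi(\mathsf{acc})>\varphi(u)+\sum_j\omega_j$ for every other node $u$.

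By (2), every instruction increases $\Phi=\varphi(\text{node})+\sum_j\omega_j(\text{counter cell }j)$ by at least 1.

***2. Second step – Splitting instructions into single moves***

We introduce *labels*, divided into groups. Each cell has a group $\{0,*,1\}$. The control group contains the nodes, together with three labels $I_1,I_2,I_3$ for each instruction $I:(u,a)\to(u',a')$. These form a path $u,I_1,I_2,I_3,u'$, and the three labels are blocked if $I$ is. Let $N=\Theta(L^2)$ be the total number of labels.

The following pairs of labels *conflict*:

- labels 0 and 1 of the same cell;
- two distinct control labels that are not adjacent on any of these paths;
- a control label and the label $*$ of a cell, unless the former is $I_1$, $I_2$ or $I_3$ for an instruction acting on that cell;
- in the cell on which $I$ acts, $I_1$ with $1-a$, $I_2$ with both 0 and 1, and $I_3$ with $1-a'$;
- $\mathsf{acc}$ and the label 0 of any cell.

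A *configuration* $C$ is a conflict-free set of unblocked labels, one from each group. We identify it with its indicator vector. An unblocked label $p\notin C$ is *entering* if it conflicts with no label of $C$. A *move* puts $p$ in place of the label of its group, giving a configuration $C_p$.

Listing only the control label and the cell concerned, the moves are the following *forward* moves and their reverses:

$$
(u,a)\to(I_1,a)\to(I_1,*)\to(I_2,*)\to(I_3,*)\to(I_3,a')\to(u',a'). \tag{3}
$$

At a node, the entering labels are pairwise non-adjacent control labels. At the five intermediate positions of (3), the possible entering labels are $\{u,*\}$, $\{a,I_2\}$, $\{I_1,I_3\}$, $\{I_2,a'\}$ and $\{*,u'\}$. This gives the property we need.

**(P)** *At any configuration, the entering labels conflict pairwise, and at most one of them gives a forward move.*

For $z\in[0,1]^N$, define

$$
g_0(z)=-6\sum_j\omega_jz_{j,1}-6\sum_u\varphi(u)z_u-\sum_I\sum_{l=1}^5\big(6\varphi(u)+6\omega(a-\mathbf 1_{\{v_l=1\}})+l\big)z_{p_l}z_{v_l}.
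$$

Here $z_{j,1}$ belongs to label 1 of counter cell $j$. In the last sum, $u,a,\omega$ belong to $I$, and $(p_l,v_l)$ is its $l$-th intermediate position.

At a node, $g_0=-6\Phi$. At the $l$-th intermediate position, $g_0=-6\Phi-l$, with $\Phi$ evaluated before the instruction. So every forward move lowers $g_0$ by at least 1.

Obtain $g$ by adding to $g_0$ a multiple of $\sum_vz_v$ large enough that every partial derivative is at least 1 on $[0,1]^N$. The added term is constant on configurations, and $g\ge0$. Let $\Gamma=2^{O(N)}$ be an integer that is at least $\max(N,100)$ and at least the sum of the absolute coefficients of $g$.

Each configuration has at most one forward move, and forward moves lower $g$. Hence each component of the graph of moves is a tree with exactly one *sink*, meaning a configuration with no forward move. Let $C_0$ be the program's initial configuration and $C_{end}$ its halting configuration. The run is the tree path from $C_0$ to the sink $C_{end}$. Whatever the input, the unique configuration minimizing $g$ is $C_{acc}$, which has control $\mathsf{acc}$ and all cells equal to 1.

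***3. Third step – Forming and handling the valley***

Put

$$
Q(z)=\sum_{\text{groups }H}\Big(\sum_{v\in H}z_v-1\Big)^2+\sum_{\text{conflicts }\{v,v'\}}z_vz_{v'}+\sum_{v\text{ blocked}}z_v ,
$$

$$
\delta=\Gamma^{-6},\qquad q=2\delta\Gamma,\qquad \mathcal Z=\{z\in[0,1]^N:Q(z)\le q\}.
$$

The input affects only the linear part of $Q$.

Call $z\in\mathcal Z$ *nearly stationary* if, for some $\xi$ with $\|\xi\|_\infty\le1/10$, the vector $G=\nabla Q(z)+\delta(\nabla g(z)+\xi)$ satisfies

$$
G_v\le0\ \text{ when }z_v>0,\qquad G_v\ge0\ \text{ when }z_v<1 .
$$

**Lemma 1.** *Suppose that a continuous path in $\mathcal Z$ starts at $C_0$ and has a nearly stationary accumulation point $\bar z$. Then $\|\bar z-C_{end}\|_\infty\le\sqrt q$. Moreover, for each of the $2^{L^2}$ counter values, the path contains a point whose counter coordinates are all within $1/10$ of the indicator of that value.*

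*Proof.* For a configuration $C$, let

$$
O_C=\{z\in\mathcal Z:\ z_v>1/(2N)\text{ for all }v\in C\}.
$$

On $\mathcal Z$, each group sum is within $\sqrt q$ of 1, so each group has a coordinate above $1/(2N)$. Such labels are unblocked and conflict-free, because $q<1/(4N^2)$. Thus the relatively open sets $O_C$ cover $\mathcal Z$. If $O_C$ meets $O_{C'}$, then $C\cup C'$ is conflict-free, and (P) shows that $C$ and $C'$ are equal or one move apart.

Choose $C$ with $\bar z\in O_C$. We show that $C$ is a sink.

Writing $s_v$ for the sum over the group of $v$, we have

$$
G_v=2(s_v-1)+\sum_{v'\text{ conflicts with }v}\bar z_{v'}+\mathbf 1_{\{v\text{ blocked}\}}+\delta(\partial_vg+\xi_v).
$$

The last term is positive. Hence $\bar z_v>0$ forces $s_v<1$, so no coordinate equals 1. Therefore $G\ge0$, with $G_v=0$ on the support of $\bar z$.

A label that is blocked or conflicts with $C$ has $G_v\ge1/(2N)-2\sqrt q>0$. So $\bar z$ is supported on $C$ and its entering labels.

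Let the entering label $p$ replace $v\in C$, and let $S_p$ be the total mass of the other entering labels. By (P), $\partial_pQ-\partial_vQ=S_p$ at $\bar z$.

The function $\partial_pg-\partial_vg$ is affine, depends only on coordinates outside the group of $p$, and equals $g(C_p)-g(C)$ at $C$. Each of those coordinates of $\bar z$ differs from its value in $C$ by at most $S_p+\sqrt q$. Since $G_v=0$ and $\Gamma\sqrt q\le1/10$,

$$
\big|G_p-S_p-\delta\,(g(C_p)-g(C))\big|\le\delta\Gamma S_p+\delta/2. \tag{4}
$$

For a backward move, (4) gives $G_p>0$, so $\bar z_p=0$. A forward move would then have $S_p=0$, and (4) would give $G_p<0$, which is impossible. Thus $C$ is a sink, $\bar z$ is supported on $C$, and $\|\bar z-C\|_\infty\le\sqrt q$.

The path meets both $O_{C_0}$ and $O_C$. By connectedness, there is a walk of moves from $C_0$ to $C$ such that the path meets $O_{C'}$ for every $C'$ on the walk. Hence $C=C_{end}$. Since the component is a tree, the walk contains the entire run.

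Finally, suppose that the control label of $C'$ is a node. In each cell, both unused labels conflict with $C'$, so on $O_{C'}$ they have mass at most $2Nq$. The used label has mass at least $1-\sqrt q-4Nq\ge9/10$. Applying this to the counting stage proves the last claim. ∎

## 3 CLuP – iteration analysis on a core instance

We write $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$, and we use the following optimality conditions for (1) with objective vector $c$.

If $\|y-Ax\|=r$ and $x$ minimizes $\frac12\|y-Ax\|^2-\theta c^Tx$ over the cube for some $\theta>0$, then $x$ is a maximizer, and every maximizer minimizes that same function. Conversely, when $r>r_{plt}$, every maximizer either has this form or maximizes $c^Tx$ over the whole cube.

***1. First step – Forming the core***

Let $1/\varepsilon\ge10$ be an integer, and set

$$
N_1=\frac{900N}{\varepsilon^4},\qquad N_2=\frac{12N_1}{\varepsilon},\qquad d=N+N_1+N_2,
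$$

$$
\kappa=\frac{\varepsilon}{2N},\qquad \beta=\frac{30}{\varepsilon N_1},\qquad \delta_1=\frac{\kappa\delta}{N_1},\qquad \delta_2=\frac{\delta_1}{2N_2^2}.
$$

Write $x\in[-1,1]^d$ as $x=(2z-\mathbf 1,t,\rho)$, with blocks of sizes $N,N_1,N_2$. The *reset* block $t$ will force $z=C_0$ in the first iteration. The *reservoir* $\rho$ will absorb the part of the radius that the other blocks do not use.

Let $T=\sum_j(1-t_j)$ and $\ell(z)=\sum_{v\in C_0}(1-z_v)+\sum_{v\notin C_0}z_v$. Define

$$
f(x)=\kappa\big(Q(z)+\delta g(z)\big)+\beta T\ell(z)+\delta_1T+\delta_2\sum_{i=1}^{N_2}i(1-\rho_i),
$$

$$
E(x)=\|x\|^2+2f(x).
$$

On the cube,

$$
f\ge\kappa Q\ge0,\qquad\text{and}\qquad f\le\kappa\delta\Gamma+2\delta_1N_1+\delta_1\le\kappa q\ \text{ when }z=C_0. \tag{5}
$$

The Hessians in $x$ of the first two terms of $f$ have norms at most $\kappa N=\varepsilon/2$ and $\beta\sqrt{NN_1}/2=\varepsilon/2$. Thus $M=I+\nabla^2f$ satisfies $\|M-I\|\le\varepsilon$, and $M$ does not depend on the input.

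Put $b=-\nabla f(0)$, $A_c=M^{1/2}$ and $y_c=M^{-1/2}b$. Then

$$
\|y_c-A_cx\|^2=E(x)+E_0,\qquad E_0=\|y_c\|^2-2f(0). \tag{6}
$$

The entries of $b$ in the first two blocks have modulus at most $16/\varepsilon$ and $\varepsilon$, respectively, and its third block has norm at most 1. Also $0\le f(0)\le16N/\varepsilon$. Hence $\|y_c\|^2\le N_1$ and $|E_0|\le N_1$.

On binary vectors, $\|x\|^2=d$, and $Q$ is an integer that vanishes exactly on configurations. Since $0\le\delta g<1$, the unique ML solution of the core is

$$
x_{acc}=(2C_{acc}-\mathbf 1,\mathbf 1,\mathbf 1),
$$

whatever the input.

By (6), the radius constraint has the form $E(x)\le R$. We assume from now on that

$$
5N_1\le R\le N_2-9N_1. \tag{7}
$$

The minimization with multiplier $\theta$ is strictly convex, and its solution is characterized by

$$
x=\operatorname{clip}\big(\theta c-\nabla f(x)\big). \tag{8}
$$

***2. Second step – Handling the first iteration***

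**Lemma 2.** *Let $c\in[-1,1]^d$, and suppose that its reset and reservoir entries all have modulus in $[(1-1/N_2)h,\,h]$ for some $h>0$. Assume that $h=1$, or that the first block of $c$ is $2C_0-\mathbf 1$. For $0\le\theta\le\bar\theta=(1-\varepsilon/4)/h$, the solution $X(\theta)$ of (8) is*

$$
z=C_0,\qquad t_j=\theta c_{t_j}+\delta_1,\qquad \rho_i=\theta c_{\rho_i}+\delta_2i .
$$

*Moreover, $E(X(0))\le N+1<R<E(X(\bar\theta))$.*

*Proof.* The stated $t_j$ and $\rho_i$ have modulus at most $1-\varepsilon/5$. They satisfy (8) because $\ell(C_0)=0$.

We have $T\ge\varepsilon N_1/5$. In each coordinate of the first block, the term $\beta T\ell$ therefore contributes at least $\beta T/2\ge3$ to $-\nabla f$, in the direction of $2C_0-\mathbf 1$. The term $\kappa(Q+\delta g)$ opposes this by at most 1, and so does $\theta c$. Thus (8) holds in this block too.

The bound at $\theta=0$ follows from (5). At $\bar\theta$, each $|\rho_i|$ is at least $1-\varepsilon/4-2/N_2$, so $\|\rho\|^2\ge N_2-6N_1-4>R$. ∎

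Call the reservoir *ordered* if its indices split into two classes with the following property. Whenever $i<j$ lie in one class, $\rho_i\le\rho_j$, and the inequality is strict if both values lie in $(-1,1)$.

For a binary start, Lemma 2 and the intermediate value theorem show that the first iterate on the core has $E=R$ and $z=C_0$. Its reservoir is ordered, with classes given by the starting signs.

***3. Third step – Handling all later iterations***

**Lemma 3.** *Suppose that a CLuP iterate on the core has $E=R$, $z=C_0$ and an ordered reservoir. From that iterate on, CLuP makes at least $2^{L^2}$ different decisions, and its decision is eventually always $(2C_{end}-\mathbf 1,\mathbf 1,\mathbf 1)$.*

*Proof.* **The constraint stays active.** The point $X(0)$ is strictly feasible, so the optimality conditions apply. An ordered reservoir has at most two zero entries. Any maximizer of $(x^{(k)})^Tx$ over the whole cube therefore has $E\ge N_2-2>R$, and is infeasible.

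So the next iterate has $E=R$ and satisfies (8) for some $\theta_k>0$. In particular,

$$
\rho_i^{(k+1)}=\operatorname{clip}\big(\theta_k\rho_i^{(k)}+\delta_2i\big). \tag{9}
$$

This keeps the reservoir ordered with the same classes, so the argument repeats at every step.

**The iterates stay in the valley.** Let $\Delta=x^{(k+1)}-x^{(k)}$. Feasibility of $x^{(k)}$ gives $(x^{(k)})^T\Delta\ge0$, and hence

$$
\|x^{(k+1)}\|^2-\|x^{(k)}\|^2\ge\|\Delta\|^2 . \tag{10}
$$

Since $E$ is constant along the iterates, $f(x^{(k+1)})\le f(x^{(k)})-\|\Delta\|^2/2$. For $s\in[0,1]$, it follows that

$$
f(x^{(k)}+s\Delta)\le f(x^{(k)})-\tfrac s2\|\Delta\|^2+\tfrac{s(1-s)}2\,\varepsilon\|\Delta\|^2\le f(x^{(k)}).
$$

By (5), the polygonal path through the iterates has its $z$-part in $\mathcal Z$. Also $\sum_k\|\Delta\|^2\le2\kappa q<1/100$, so every step is shorter than $1/10$ and the steps tend to zero.

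**The limiting multiplier is just below 1.** Let $x^{(k)}\to\bar x$ along a subsequence. Then $x^{(k+1)}\to\bar x$ as well. Since $\|\bar\rho\|^2\le R\le N_2-3$, at least three entries of $\bar\rho$ lie in $(-1,1)$. Two of them, with indices $i<j$, share a class.

Far along the subsequence, (9) gives

$$
\rho_j^{(k+1)}-\rho_i^{(k+1)}=\theta_k\big(\rho_j^{(k)}-\rho_i^{(k)}\big)+\delta_2(j-i).
$$

The limiting gap is therefore at least $\delta_2$, and $\theta_k\to1-\mu$ for some $\mu>0$. Passing to the limit in (8),

$$
\bar x=\operatorname{clip}\big(\bar x-\nabla f(\bar x)-\mu\bar x\big). \tag{11}
$$

Thus $\bar\rho_i=\min(1,\delta_2i/\mu)>0$ for every $i$. By (7), $\|\bar\rho\|^2\ge R-2\kappa q-N-N_1\ge1$. This forces $\mu\le\delta_2N_2^2=\delta_1/2$.

**The limit is at the end of the valley.** For each reset coordinate,

$$
\partial_{t_j}f+\mu\bar t_j\le-\delta_1+\mu<0.
$$

So (11) gives $\bar t=\mathbf 1$, and $T=0$. The first block of (11) now says that $\bar z$ is nearly stationary, with $\xi_v=2\mu\bar x_v/(\kappa\delta)$ and $|\xi_v|\le1/N_1$.

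Apply Lemma 1. Every accumulation point has the stated sign vector and no zero entry, so the decision is eventually constant. Every point of the path is within $1/10$ of an iterate, so each counter value appears in some decision. ∎

## 4 CLuP – nearly orthogonal channels

Fix $\sigma>0$ and $\varepsilon>0$. By decreasing $\varepsilon$, we may assume that $1/\varepsilon\ge10$ is an integer. Given a large $n$, take the largest $L$ for which $3N_2\le\min(1,\sigma^2)\,n$. Then $L^2=\Theta(n)$.

***1. First step – Forming the instance***

Add $n-d$ *background* coordinates, and set

$$
A=\begin{pmatrix}A_c&0\\0&I\end{pmatrix},\qquad y=(y_c,y_B),\qquad x_{sol}=(x_{acc},\mathbf 1).
$$

Here $y_B$ has $N_2$ entries equal to $3/2$, and its other entries equal 1. The smallest squared background residual over the cube is $P=N_2/4$, attained only at $\mathbf 1$. So $x_{sol}$ is the unique ML solution. From (6),

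$$
P\le r_{plt}^2\le P+N_1,\qquad \tfrac54N_2\le r_{ML}^2\le P+E_0+d+1\le2N_2 .
$$

Since $N_2\ge120N_1$, we get $r_{ML}\ge2r_{plt}$. The noise satisfies $\|w\|^2=r_{ML}^2\le\sigma^2n$.

Let $(1+\varepsilon)r_{plt}\le r\le(1-\varepsilon)r_{ML}$, and put $R=r^2-P-E_0$. Then

$$
R\ge2\varepsilon P-N_1=5N_1,\qquad R\le d+1-\varepsilon r_{ML}^2\le N_2-9N_1,
$$

so (7) holds.

***2. Second step – Handling the first two iterations***

Take any binary start. For $0\le\theta\le1-\varepsilon/4$, the minimizer with multiplier $\theta$ has core $X(\theta)$ from Lemma 2. Its background is $\operatorname{clip}(y_B+\theta x_B^{(0)})$, whose entries are positive and whose squared residual lies in $[P,\,P+(n-d)\theta^2]$.

By Lemma 2 and continuity, the total residual equals $r$ at some $\theta_0>0$ in this range. This determines $x^{(1)}$. Since $E(X(\theta))\le N+2+2d\theta^2$, we have $R\le N+2+2n\theta_0^2$, and so $\theta_0\ge n^{-1/2}$.

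Whenever the background of the objective vector is positive, setting the next background to $\mathbf 1$ is best for both the objective and the constraint. Thus the background equals $\mathbf 1$ from $x^{(2)}$ onward, and (1) reduces to the core iteration.

The reset and reservoir entries of $x^{(1)}$ are within $\delta_1\le n^{-2}$ of $\pm\theta_0$, and its $z$-part is $C_0$. For large $n$, Lemma 2 therefore applies again, with $h=\theta_0+\delta_1$. It shows that $x^{(2)}$ has $E=R$, $z=C_0$ and an ordered reservoir. Lemma 3 describes the rest of the run, and we obtain the main result.

**Theorem 1** (CLuP – nearly orthogonal channels). *For every $\varepsilon,\sigma>0$ there is $\gamma>0$ such that the following holds for all large $n$. There are a matrix $A\in\mathbb R^{n\times n}$ with $\|A-I\|\le\varepsilon$, a word $x_{sol}$, and a set $\mathcal Y_n$ of received vectors with these properties.*

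1. *For each $y\in\mathcal Y_n$, we have $\|y-Ax_{sol}\|^2\le\sigma^2n$, the word $x_{sol}$ is the unique ML solution, and $r_{ML}\ge2r_{plt}>0$.*
2. *For each $y\in\mathcal Y_n$, every start in $\{-1,1\}^n$ and every fixed $r\in[(1+\varepsilon)r_{plt},(1-\varepsilon)r_{ML}]$, CLuP makes at least $2^{\gamma n}$ different decisions. It then settles on a final decision that depends on neither the start nor the radius.*
3. *The final decision either equals $x_{sol}$ or differs from it in at least $\gamma n$ positions. Both cases occur, and distinguishing them, given the rational data $(A^TA,A^Ty)$, is PSPACE-hard.*

*Proof.* Let $\mathcal Y_n$ contain one vector for each input of length at most $L$. Parts 1 and 2 follow from the two steps above and Lemma 3.

If the input is accepted, then $C_{end}=C_{acc}$. Otherwise, the two configurations disagree in all $L^2$ counter cells. The entries of $M$ and $b$ are rationals with $O(n)$ bits, computable in polynomial time, and $n=\Theta(L^2)$. This is a polynomial reduction from the chosen PSPACE-complete language. ∎

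For $\varepsilon\le1/10$, the radius interval contains $[1.1r_{plt},1.8r_{plt}]$. It thus covers both $1.3r_{plt}$ and $1.5r_{plt}$.

## 5 CLuP – perturbed Gaussian channels

Take the Gaussian model with fixed $\alpha>1/2$, and fix $\eta\in(0,1)$. All estimates in this section hold with probability tending to 1.

Use a core with an accepted input, $L=\lceil n^{1/8}\rceil$ and $\varepsilon=1/\lceil\log n\rceil$. Then $n^{1/4}\le d\le n^{1/3}$ for large $n$. Changing signs of columns preserves the model, so we may assume that $x_{sol}=(x_{acc},\mathbf 1)$. Write $A=[A_S\ \ B]$, where $A_S$ has $d$ columns.

***1. First step – Adjusting the noise***

Gordon's theorem [14] states the following. For a standard Gaussian matrix $W$ with $m$ rows, a standard Gaussian vector $\zeta$, and a closed subset $\mathcal S$ of the unit sphere,

$$
\min_{e\in\mathcal S}\|We\|\ge\sqrt{m-1}-\mathbb E\max_{e\in\mathcal S}\zeta^Te-s
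$$

with probability at least $1-\exp(-s^2/2)$. For the nonnegative unit vectors, the expectation is at most $\sqrt{n/2}$. Hence there is $\lambda=\lambda(\alpha)\in(0,1)$ such that

$$
\|Be\|^2\ge\lambda\|e\|^2\qquad\text{for all }e\ge0. \tag{12}
$$

Put $\tau=\lambda/8$, and let $w_1$ be the projection of $w$ onto $\{u:B^Tu\ge-\tau\mathbf 1\}$. This set contains 0, so $\|w_1\|\le\|w\|$.

The optimality conditions give $w_1=w+Bp$, with $p\ge0$ and $\|Bp\|^2=p^T(-\tau\mathbf 1-B^Tw)$. By (12),

$$
\|w_1-w\|\le\lambda^{-1/2}\big\|(-\tau\mathbf 1-B^Tw)_+\big\| .
$$

Given $w$, the entries of $B^Tw$ are independent centered Gaussians with variance $\sigma^2/\alpha+o(1)$. The square of the right side, divided by $n$, therefore converges to a number that is $o(\sigma^2)$ as $\sigma\to0$. For every fixed $\sigma\le\sigma_0(\alpha,\eta)$, we get $\|w_1-w\|\le\eta\|w\|/2$.

***2. Second step – Inserting the core***

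Let $U=A_S(A_S^TA_S)^{-1/2}$ and $\Pi=UU^T$. Define

$$
A'=[\,UA_c\ \ B\,],\qquad y'=B\mathbf 1+(I-\Pi)w_1+Uy_c .
$$

The singular values of $A_S$ are $1+O(\sqrt{d/n})$, so $\|A'-A\|=O(1/\log n)$.

The range of $\Pi$ is a uniformly random $d$-dimensional subspace independent of $(B,w_1)$. Hence $\|\Pi w_1\|=O(\sqrt d)$, and the columns of $B$ satisfy $\max_i\|\Pi B_i\|=O(\sqrt{d/n})$.

For $x_c\in[-1,1]^d$, the residual at $(x_c,\mathbf 1)$ is

$$
u(x_c)=(I-\Pi)w_1+U(y_c-A_cx_c).
$$

Its squared norm is $E(x_c)$ plus a constant. It differs from $w_1$ by a vector of norm $O(\sqrt d)$ in the range of $\Pi$. So, uniformly in $x_c$,

$$
B^Tu(x_c)\ge-\big(\tau+O(d/\sqrt n)\big)\mathbf 1\ge-2\tau\mathbf 1 . \tag{13}
$$

The new noise $w'=u(x_{acc})$ satisfies $\|w'-w\|\le\eta\|w\|$.

**Theorem 2** (CLuP – perturbed Gaussian channels). *Fix $\alpha>1/2$, $\eta\in(0,1)$ and $0<\sigma\le\sigma_0(\alpha,\eta)$. With probability tending to 1 in the Gaussian model, there are $A'$ and $w'$ such that $A'$ differs from $A$ only on a set $S$ of at most $n^{1/3}$ columns,*

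$$
\|A'-A\|=O(1/\log n),\qquad \|w'-w\|\le\eta\|w\|,
$$

*and the instance $y'=A'x_{sol}+w'$ has the following properties.*

1. *Its unique ML solution is $x_{sol}$.*
2. *For some $r=(1-o(1))r_{ML}$ and every binary start that agrees with $x_{sol}$ outside $S$, CLuP makes at least $2^{n^{1/4}}$ different decisions and finally settles on $x_{sol}$.*

*Proof.* Replace the background $\mathbf 1$ by another binary vector $\mathbf 1-e$, so that $\|e\|^2=2\|e\|_1$. By (12) and (13), the squared residual rises by at least $(2\lambda-4\tau)\|e\|_1>0$. Since $x_{acc}$ is the unique ML solution of the core, part 1 follows.

Choose $r$ so that $\|u(x_c)\|\le r$ means $E(x_c)\le R=N_2/2$. Then (7) holds, and $r_{ML}^2-r^2=O(d)=o(r_{ML}^2)$.

Consider the core iteration from the given start. Every iterate after the start has $\|\rho\|^2\ge N_2/2-2N_1-1$. By (9), $|\rho_i^{(k+1)}|\le\theta_k+\delta_1$. Hence $\theta_k\ge1/2$ at every step, including the first.

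By (13), $B^Tu(x_c^{(k+1)})+\theta_k\mathbf 1>0$. Thus $(x_c^{(k+1)},\mathbf 1)$ minimizes the full function $\frac12\|y'-A'x\|^2-\theta_k(x_c^{(k)},\mathbf 1)^Tx$ over the cube. The strict inequality forces every minimizer to have background $\mathbf 1$, and strict convexity then fixes the core.

By induction, the full iteration coincides with the core iteration. Lemmas 2 and 3 give part 2. ∎

## 6 Discussion

***I) Number of decisions versus number of long steps***

One form of dimension-free convergence holds for every channel. The upper bound below is the standard ascent estimate for iterations of this type; compare [7]. The example shows that CLuP's special feasible set does not improve its order.

**Theorem 3** (CLuP – long steps). *Let $0<\eta\le1/2$. On every instance with $r\ge r_{plt}$, at most $\eta^{-2}$ indices $k\ge1$ satisfy $\|x^{(k+1)}-x^{(k)}\|\ge\eta\sqrt n$. There are arbitrarily large noiseless instances with $m=0.9n$ and $r=0$ on which, from a suitable binary start, this inequality holds for all $1\le k\le\lfloor0.4\eta^{-2}\rfloor$.*

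*Proof.* Inequality (10) uses only feasibility of $x^{(k)}$. Summing it and using $\|x^{(k)}\|^2\le n$ gives the upper bound.

For the example, let $J=\lfloor0.4\eta^{-2}\rfloor$. Take variables $p_i$ and $s_{i,l}$, for $1\le i\le J$ and $1\le l\le9$. Let $Ax=y$ be the system

$$
s_{i,l}=\tfrac12+\tfrac14(p_{i-1}+p_i),
$$

where $p_0=1$ is a constant. The all-ones word solves it, and every $p\in[-1,1]^J$ gives a feasible point.

The start $-\mathbf 1$ gives $p^{(1)}=-\mathbf 1$. Write $s_i$ for the common value of the $s_{i,l}$, with $s_{J+1}=0$. For $k\ge1$, the coefficient of $p_i$ in the objective is

$$
p_i^{(k)}+\tfrac94\big(s_i^{(k)}+s_{i+1}^{(k)}\big).
$$

Suppose that $p^{(k)}$ consists of ones followed by minus ones. The coefficient is positive at the ones, equals $1/8$ at the first minus one, and equals $-1$ afterwards. So exactly one $p_i$ flips in each of $J$ steps. Each step has length at least $2\ge\eta\sqrt{10J}$. Block-diagonal copies give arbitrarily large dimensions. ∎

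Short steps do not certify that the decision is final. In Theorem 1, all steps after the second are exponentially short, while exponentially many decisions are still to come.

***II) Scope of the lower bounds***

Theorem 1 fails for exactly orthogonal channels. If $A=I$ and $r>r_{plt}$, a step sends $x_i$ to $\operatorname{clip}(y_i+\theta x_i)$ or to $\operatorname{sign}(x_i)$. Provided that no iterate has a zero entry, each bit changes at most once, so there are at most $n+1$ decisions. An arbitrarily small departure from orthogonality thus changes the worst case from linear to exponential.

The instances of Theorems 1 and 2 use exponentially small coefficients and adversarially chosen data. They do not contradict the predictions of [1] for the unperturbed Gaussian model. Both theorems concern a fixed radius, and Theorem 2 does not cover a uniformly random start.

## 7 Conclusion

The small iteration count reported in [1] cannot be guaranteed by conditioning and SNR alone. On nearly orthogonal channels with small adversarial noise, CLuP can pass through exponentially many decisions, from every binary start and for almost the whole range of fixed radii between $r_{plt}$ and $r_{ML}$. Deciding whether it ends at the exact ML solution is PSPACE-hard. Any explanation of CLuP's fast settling must therefore use finer properties of the channel or the noise. Without them, the bound of order $\eta^{-2}$ on the number of long steps still holds and cannot be improved.
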